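# Tight Analysis of Multi-Start Stochastic Gradient Descent using Optimistic Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much is gained by running stochastic gradient descent (SGD) $K$ times and keeping the best iterate, in the worst case over smooth non-convex functions of arbitrary dimension. Each run has $T$ unclipped steps. Step sizes are at most the inverse of the smoothness constant and are chosen, possibly adaptively, before the current gradient is drawn. For symmetric noise of tail index $b\in(1,2)$ and $\ell=\ln(K+1)\le T$, the best squared gradient norm attainable with constant probability is of order $T^{-(b-1)/b}\ell^{-(2-b)/(2b)}$. For noise that is only centered, runs sharing a deterministic step-size rule follow this rate until it meets the rate $T^{-(2b-2)/(3b-2)}$ of gradient clipping, and no number of runs takes them further. Uniformly random step sizes remove this barrier. When the total number of steps is fixed, no adaptive restarting strategy gains more than a constant factor over a single run, even under Student's $t$ noise. All lower bounds come from one staircase construction. It also shows that, for every distribution of the norm of a symmetric noise, the tuned biased-expectation bound of Scaman and Malherbe is optimal up to an absolute constant, in the range of negative parameters that governs multi-start.

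## 1 Introduction

Gradient noise in Deep Learning can be heavy-tailed [3, 4], and one extreme gradient may ruin a run of SGD. A simple remedy is *multi-start*: launch several runs and keep the best. Scaman and Malherbe [1] gave this practice a theoretical basis. They bounded the biased expectation $\mu_s(Z)=\frac1s\ln\mathbb E[e^{sZ}]$ of the averaged squared gradient norm for every real $s$. They deduced that, under noise of tail index $b$, a run reaches precision $O(T^{-(b-1)/b})$ with constant probability if the noise is symmetric or the objective Lipschitz. A few runs then make this outcome very likely.

This leaves open whether multi-start also improves the *precision*. A lucky run meets fewer extreme gradients than a typical one, so with many runs one can afford larger steps. The answer depends on the extreme lower tail of the gradient norm, which is what $\mu_s$ measures for large negative $s$. Lower bounds stating that a run fails with constant probability give no information on this tail.

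We settle the question in three steps. First, for symmetric noise, we bound the precision of the best of $K$ runs from both sides, for every distribution of the noise norm. This yields a converse to the main theorem of [1] for negative parameters. The lower bound uses i.i.d. noise and one function that is hard for all adaptive step sizes bounded by the inverse smoothness constant. Second, we obtain the exact order in $T$, $K$ and the problem parameters for heavy tails, where symmetry of the noise and randomness of the steps both matter. Third, we show that restarts do not improve the order of the precision for a given total work.

Section 2 introduces the optimistic variance, Section 3 states the main result, and Section 4 applies it to several noise types. All proofs are in the Supplementary Material.

**Related work.** For bounded variance, Ghadimi and Lan [2] proved the $O(T^{-1/2})$ rate and used independent runs to raise its confidence. This rate is optimal among all algorithms [8]. Drori and Shamir [7] proved a matching bound for SGD that holds almost surely. Their noise pushes the iterate along a fresh coordinate onto a raised plateau, whose position is fitted to the step size. We borrow this mechanism. Our function has plateaus at all scales and a quantity conserved by gradient steps, so it is fitted neither to the step sizes nor to the values taken by the noise.

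For a bounded $b$-th moment, clipping and normalization reach the optimal rate $T^{-(2b-2)/(3b-2)}$ [4, 14], and guarantees for unmodified SGD are given in [1, 5, 6]. The closest result to ours is due to Fatkhullin, Hübler and Lan [5]. They establish the rate $T^{-(b-1)/b}$ without symmetry or a Lipschitz assumption, and match it at fixed confidence for every deterministic non-increasing schedule. Their work and [9, 10] also study how small the probability of *failure* can be. We bound the probability of *success*, down to exponentially small values and for adaptive step sizes. Restart and early-stopping strategies are studied in other settings in [11, 12], and random step scalings are used for non-smooth optimization in [13].

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $x^{(j)}$ for the coordinates of $x$, and $e_j$ for the canonical basis. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Throughout, $\ell=\ln(K+1)$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend at most on the tail index $b$. A variable $\zeta$ is Pareto$(\sigma,b)$ if $\mathbb P(\zeta>r)=(\sigma/r)^b$ for $r\ge\sigma$. KL is the Kullback–Leibler divergence.

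## 2 Optimistic variances: the size of the noise in a lucky run

Let $\zeta\ge0$ be a random variable, which stands for the norm of the noise. No moment is assumed. For $u\ge0$, let
$$\Lambda(u)=-\ln\mathbb E\big[e^{-u\zeta^2}\big].$$
This function is continuous and non-decreasing, with $\Lambda(0)=0$. The ratio $\Lambda(u)/u=\mu_{-u}(\zeta^2)$ is the biased variance of [1]. We index it by an amount of luck instead of by $u$.

**Definition 1** (Optimistic variance). *For $q>0$, let*
$$v(q)=\inf\{w>0:\ \mu_{-q/w}(\zeta^2)\le w\}=\inf\{w>0:\ \Lambda(q/w)\le q\}.\tag{1}$$

Informally, $v(q)$ is the empirical second moment of $n$ samples on a favorable event of probability about $e^{-qn}$.

**Proposition 2.** *The function $v$ is finite and non-increasing, and $\operatorname{ess\,inf}\zeta^2\le v(q)\le\mathbb E[\zeta^2]$. Moreover, $\Lambda(q/w)\le q$ for $w>v(q)$, and $\Lambda(q/w)>q$ for $0<w<v(q)$.*

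**Proposition 3** (Heavy tails). *If $\zeta$ is Pareto$(\sigma,b)$ with $b\in(0,2)$, then*
$$\Lambda(u)\asymp\max\{\sigma^2u,(\sigma^2u)^{b/2}\}\qquad\text{and}\qquad v(q)\asymp\sigma^2\max\{1,q^{1-2/b}\}.\tag{2}$$

An event of probability at least $1/(K+1)$ occurs in at least one of $K$ independent runs with probability at least $1/2$, because $(1+1/K)^K\ge2$. The next result gives two ways of finding such events. The second is the classical change of measure from large deviations theory.

**Proposition 4** (Lucky runs). *Let $Z\ge0$ be a random variable and $\varepsilon>0$.*

1. *If $\mu_{-\ell/(6\varepsilon)}(Z)\le3\varepsilon$, then $\mathbb P(Z\le12\varepsilon)\ge1/(K+1)$.*
2. *If a probability measure $\mathbb Q$ satisfies $\mathrm{KL}(\mathbb Q\|\mathbb P)\le0.4\,\ell$ and $\mathbb E_{\mathbb Q}[Z]\le\varepsilon$, then $\mathbb P(Z\le10\varepsilon)\ge1/(K+1)$.*

## 3 Theoretical analysis of multi-start

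**Setup.** Fix $\beta,\Delta>0$ and integers $T,K\ge1$. The objective $f$ is $\beta$-smooth on a Euclidean space of any dimension, and $f(0)-\inf f\le\Delta$. A run observes $G_t=\nabla f(x_t)+X_t$, and $\mathcal F_t$ is generated by its steps and noises before time $t$. An *instance* specifies $f$ and the law of each $X_t$ given $\mathcal F_t$.

A *rule* chooses $\eta_t\in[0,1/\beta]$, the range considered in [1]. It may use the problem parameters, the past of the run, and private randomness. Given $\mathcal F_t$, the step $\eta_t$ and the noise $X_t$ are independent. This excludes clipping and normalization. A rule is *deterministic* if it uses no private randomness.

---
**Algorithm 1** Multi-start SGD

**Input:** runs $K$, iterations $T$, a step-size rule

1. **for** each of $K$ independent runs, starting from $x_0=0$ **do**
2. &emsp;**for** $t=0$ to $T-1$ **do**
3. &emsp;&emsp;Choose $\eta_t$, then draw $G_t$ and set $x_{t+1}=x_t-\eta_tG_t$
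4. **return** the iterates of all runs
---

For one run, let
$$Y=\min_{0\le t\le T}\|\nabla f(x_t)\|^2,\qquad A_n=\frac1n\sum_{t<n}\|\nabla f(x_t)\|^2 .$$
Given a class of instances, $R_{\rm rand}(K)$ is the infimum of all $\varepsilon$ with the following property: for some rule and every instance, with probability at least $1/2$, some run has $Y\le\varepsilon$. Restricting to deterministic rules defines $R_{\rm det}(K)\ge R_{\rm rand}(K)$. Identifying the best iterate is not charged. Both quantities are at most $2\beta\Delta$, since $\|\nabla f(0)\|^2\le2\beta\Delta$.

**Assumption 5** (Symmetric noise). *Given $\mathcal F_t$, the noise $X_t$ is symmetric, and $\mu_{-u}(\|X_t\|^2\mid\mathcal F_t)\le\mu_{-u}(\zeta^2)$ for all $u>0$.*

Under this assumption the biased mean of [1] vanishes for negative parameters. Their Theorem 8 then states that, for a constant step $\eta\in(0,1/\beta]$ and every $s>0$,
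$$\mu_{-s}(A_n)\le\frac{2\Delta}{\eta n}+\beta\eta\,\mu_{-\beta\eta s/n}(\zeta^2).\tag{3}$$
For $L>0$, define
$$\varepsilon_T(L)=\min_{1\le n\le T}\ \max\left\{\frac{\beta\Delta}{n},\ \sqrt{\frac{\beta\Delta\,v(L/n)}{n}}\right\}.\tag{4}$$
This is the classical rate of SGD with the optimistic variance in place of the variance. The minimum over $n$ is needed because, for very heavy tails, longer runs need not be better.

**Theorem 6** (Main result). *Let $\zeta\ge0$ have any distribution, let $L>0$ and $d\ge1$, and let $0<\varepsilon<\frac1{42}\min\{\beta\Delta,\varepsilon_T(2L)\}$. There is an instance on $\mathbb R^{d+1}$, with i.i.d. symmetric noise whose norm is distributed as $\zeta$, on which every rule satisfies*
$$\mathbb P(Y<\varepsilon)\le e^{-L}+\frac{T^2}{2d}.\tag{5}$$
*Moreover, over the instances satisfying Assumption 5,*
$$\tfrac1{42}\min\{\beta\Delta,\varepsilon_T(4\ell)\}\le R_{\rm rand}(K)\le R_{\rm det}(K)\le12\min\{\beta\Delta,\varepsilon_T(\ell/6)\}.\tag{6}$$

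The upper bound is attained by a constant step size, and the lower bound holds in dimension $4KT^2+1$. Apart from absolute factors, the two sides of Eq. (6) differ only by a polynomial change in $K+1$. In terms of biased expectations, even this difference disappears.

**Corollary 7** (Converse to Eq. (3)). *Let $B(s)$ be the infimum of the right-hand side of Eq. (3) over $n\le T$ and $\eta\in(0,1/\beta]$. There is an absolute constant $c>0$ such that the following holds for every law of $\zeta$ and every $s>0$ with $1/s\le B(s)\le\beta\Delta$. On some instance with i.i.d. symmetric noise whose norm is distributed as $\zeta$, every rule satisfies*
$$\mu_{-s}(Y)\ge c\,B(s).\tag{7}$$

The product $sB(s)$ plays the role of $\ln K$, so the condition $sB(s)\ge1$ is the multi-start range. In this range, the biased variance is the right measure of the noise, distribution by distribution. Neither adaptive step sizes nor passing from the average to the best iterate improves on the tuned bound of [1] by more than a constant.

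**Remark 8** (Sweeps and mini-batches). The instance in Eq. (5) does not depend on the rule. The lower bound in Eq. (6) therefore persists when runs use different rules, as in a step-size sweep. It also persists for mini-batches whose sizes are chosen before sampling, if $T$ counts samples.

**Remark 9** (Averages). Our lower bounds concern the best iterate, so they apply to any weighted average of the squared gradient norms. Our upper bounds, other than the trivial $2\beta\Delta$, are proved for $A_n$, with $n=T$ in Sections 4.2 and 4.3.

## 4 Multi-start under different noise types

### 4.1 Bounded noise and noise without a mean

We begin with the two extreme cases.

**Corollary 10.** *Under Assumption 5, let $R(K)$ denote either $R_{\rm rand}(K)$ or $R_{\rm det}(K)$.*

1. *If $\zeta=\sigma$ almost surely, then $R(K)\asymp\min\{\beta\Delta,\ \beta\Delta/T+\sigma\sqrt{\beta\Delta/T}\}$ for every $K$.*
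2. *If $\zeta$ is Pareto$(\sigma,b)$ with $b\le1$, then $R(K)\gtrsim\min\{\beta\Delta,\sigma\sqrt{\beta\Delta/\ell}\}$ for every $T$. For $b=1$, this is the order of $R(K)$ once $T\ge\max\{\ell,\sqrt{\beta\Delta\ell}/\sigma\}$.*

In the first case only longer runs help, in agreement with [7]. In the second case, worst-case convergence requires $K\to\infty$. In particular, the condition $b>1$ in [1] cannot be dropped, even for symmetric noise.

### 4.2 Logarithmic gains for symmetric heavy-tailed noise

**Assumption 11** (Heavy tails). *For some $b\in(1,2)$ and $\sigma>0$, we have $\mathbb E[X_t\mid\mathcal F_t]=0$ and $\mathbb P(\|X_t\|>r\mid\mathcal F_t)\le(\sigma/r)^b$ for all $r>0$.*

Up to the values of the constants, this is Assumption 15 of [1] with $b<2$, by their Proposition 16 and our Proposition 3. Let
$$\rho_K=\frac{\beta\Delta}T+\sigma\sqrt{\frac{\beta\Delta}T}\ \max\Big\{1,\frac T\ell\Big\}^{\frac1b-\frac12}.\tag{8}$$

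**Theorem 12.** *Over the instances with conditionally symmetric noise satisfying Assumption 11,*
$$R_{\rm rand}(K)\asymp R_{\rm det}(K)\asymp\min\{\beta\Delta,\rho_K\}.\tag{9}$$

Polynomially many runs thus leave the exponent $(b-1)/b$ of [1] unchanged. Suppose that $\ell\le T$ and that the second term of Eq. (8) dominates. Shortening the runs by a large factor $k$ at equal precision then takes $\ln K\asymp k^{2(b-1)/(2-b)}$. For the value $b=3/2$ used in the experiments of [1], the precision improves as $(\ln K)^{1/6}$, and a $k$-fold speed-up takes $e^{\Theta(k^2)}$ runs.

### 4.3 A barrier for centered heavy-tailed noise, and its removal

Without symmetry, the extreme gradients may carry all of the signal. A run that avoids them then makes no progress, while a run that meets them is thrown uphill. This creates a barrier at
$$\rho_{\rm clip}=\sigma^2\Big(\frac{\beta\Delta}{\sigma^2T}\Big)^{\frac{2b-2}{3b-2}}.\tag{10}$$

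**Theorem 13.** *Over the instances satisfying Assumption 11,*
$$R_{\rm det}(K)\asymp\min\{\beta\Delta,\ \rho_K+\rho_{\rm clip}\},\tag{11}$$
*and a constant step size attains this order. Moreover, for every deterministic rule, there is such an instance on $\mathbb R^{T+1}$ with $Y\ge\min\{\beta\Delta/4,\ \rho_{\rm clip}/1250\}$ almost surely.*

The quantity $\rho_{\rm clip}$ is the noise term of the optimal single-run rate among all first-order algorithms under a $b$-th moment bound [4, 14]. Unlimited luck is therefore worth the same as clipping, up to constants. In the noise-dominated regime, reaching this level takes $\ln K\asymp\beta\Delta/\rho_{\rm clip}$.

The hard noise in Theorem 13 depends on the coming step size. Drawing that step size at random removes the barrier.

**Theorem 14.** *Over the instances satisfying Assumption 11,*
$$R_{\rm rand}(K)\asymp\min\{\beta\Delta,\rho_K\}.\tag{12}$$
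*This order is attained by i.i.d. step sizes, uniform on $[0,\eta]$ for a suitable $\eta\le1/\beta$.*

The lucky runs in this proof meet extreme gradients *more* often than usual, and happen to take a proportionally small step each time. These two effects cancel in the mean, so the updates behave like clipped gradients with no bias.

**Remark 15** (Larger steps). For deterministic rules, the lower bounds in Eqs. (9) and (11) hold for arbitrary non-negative step sizes, provided the cap $\beta\Delta$ is replaced by $\min\{\beta\Delta,\sigma^2\}$. The noise then depends on the rule.

### 4.4 Student noise and a fixed total budget

The hard function does not need an artificial noise. Let $\tau$ be symmetric with $\mathbb P(|\tau|>r)=\Theta(r^{-b})$ as $r\to\infty$, where $b\in(1,2)$. Student's $t$ and symmetric stable laws are examples. Consider i.i.d. noise vectors in $\mathbb R^{d+1}$ with independent coordinates
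$$X_t^{(j)}\sim\sigma d^{-1/b}\tau,\qquad j=0,\dots,d.\tag{13}$$

We also allow the work to be shared adaptively. A *scheduler* performs $N$ steps in total. Before each one, using everything observed so far, it selects an existing run or starts a new one at $0$, and chooses a step size in $[0,1/\beta]$. This covers restart sequences [11] and early-stopping methods such as Hyperband [12].

**Theorem 16.** *There are $c,C>0$, depending only on the law of $\tau$, such that the noise of Eq. (13) satisfies Assumption 11 with $C\sigma$ in place of $\sigma$. For all large enough $d$, each of the following statements holds for some $\beta$-smooth $f$ with $f(0)-\inf f\le\Delta$.*

1. *If $\ell\le T$, then for every rule, with probability at least $5/8$, all iterates of all $K$ runs satisfy $\|\nabla f\|^2\ge c\min\{\beta\Delta,\rho_K\}$.*
2. *For every scheduler, with probability at least $3/4$, all iterates satisfy*
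$$\|\nabla f\|^2\ge c\min\Big\{\beta\Delta,\ \frac{\beta\Delta}N+\frac{\sigma\sqrt{\beta\Delta}}{N^{(b-1)/b}}\Big\}.\tag{14}$$

By Theorem 12 with $K=1$, one constant-step run of length $N$ already attains Eq. (14) up to a constant.

## 5 Conclusion

We determined the worst-case precision of multi-start SGD under heavy tails, and showed that the negative-parameter bound of Scaman and Malherbe is tight for symmetric noise in the multi-start range. Multi-start raises confidence quickly, but it improves precision only by a power of $\ln K$. Our lower bounds are high-dimensional, and they do not cover momentum or runs that exchange iterates. The value of multi-start in fixed dimension remains open.

## References

[1] K. Scaman and C. Malherbe. Robustness analysis of non-convex stochastic gradient descent using biased expectations. NeurIPS, 2020.

[2] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

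[3] U. Şimşekli, L. Sagun and M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. ICML, 2019.

[4] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar and S. Sra. Why are adaptive methods good for attention models? NeurIPS, 2020.

[5] I. Fatkhullin, F. Hübler and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, version of September 2026.

[6] Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520.

[7] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[8] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[9] R. Jin, Y. Liang and S. Zou. Why Adam can beat SGD: second-moment normalization yields sharper tails. arXiv:2603.03099.

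[10] A. Armacki, D. Bajović, D. Jakovetić, S. Kar and A. H. Sayed. Tight long-term tail decay of (clipped) SGD in non-convex optimization. arXiv:2602.05657.

[11] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. Inf. Process. Lett., 1993.

[12] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. JMLR, 2018.

[13] Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.

[14] F. Hübler, I. Fatkhullin and N. He. From gradient clipping to normalization for heavy tailed SGD. AISTATS, 2025.

# Supplementary Material

**Proof of Proposition 2.** The map $w\mapsto\Lambda(q/w)$ is non-increasing and tends to $0$ as $w\to\infty$. This gives finiteness and the last claim. The other claims follow from the first form of Eq. (1). Indeed, by Jensen's inequality, $\mu_{-u}(\zeta^2)$ is non-increasing in $u$ and lies between $\operatorname{ess\,inf}\zeta^2$ and $\mathbb E[\zeta^2]$. ∎

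**Proof of Proposition 3.** By scaling, let $\sigma=1$. Since $\zeta\ge1$, we have $\Lambda(u)\ge u$. For $0<u\le1$,
$$\Lambda(u)\ge1-\mathbb E[e^{-u\zeta^2}]\ge\tfrac12\mathbb P(\zeta>u^{-1/2})=\tfrac12u^{b/2}.$$
Conversely, let $M=\max\{2^{1/b},u^{-1/2}\}$, so that $\mathbb P(\zeta>M)\le1/2$. Restricting to $\{\zeta\le M\}$ and applying Jensen's inequality gives
$$\Lambda(u)\le-\ln(1-M^{-b})+u\,\mathbb E[\zeta^2\mid\zeta\le M]\le2M^{-b}+\frac{2b}{2-b}uM^{2-b}\lesssim\max\{u,u^{b/2}\}.$$
The largest $u$ with $\Lambda(u)\le q$ is therefore of order $\min\{q,q^{2/b}\}$, and $v(q)$ equals $q$ divided by this value. ∎

**Proof of Proposition 4.** For the first claim, let $r=e^{-\ell/2}\le2^{-1/2}$ and $\pi=\mathbb P(Z\le12\varepsilon)$. Then
$$r\le\mathbb E[e^{-\ell Z/(6\varepsilon)}]\le\pi+(1-\pi)r^4 .$$
Hence $\pi\ge(r-r^4)/(1-r^4)\ge r^2=1/(K+1)$. The middle inequality is equivalent to $r(1-r)(1-r^3-r^4)\ge0$, which holds.

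For the second claim, let $E=\{Z\le10\varepsilon\}$. Markov's inequality gives $\mathbb Q(E)\ge0.9$, so the binary entropy of $\mathbb Q(E)$ is at most $0.33\le\ell/2$. The data-processing inequality yields
$$0.4\,\ell\ge0.9\ln\frac1{\mathbb P(E)}-\frac\ell2,$$
that is, $\mathbb P(E)\ge e^{-\ell}$. ∎

**Proof of Theorem 6.** We first build the hard function. Define the closed set of plateaus
$$\Gamma=\{0\}\cup\bigcup_{k\in\mathbb Z}\{r\in\mathbb R:\ 3\cdot2^{k-1}\le|r|\le2^{k+1}\},$$
and let
$$\omega(r)=\mathrm{Leb}(\Gamma\cap[0,|r|]),\qquad\psi(r)=\int_0^{|r|}\operatorname{dist}(y,\Gamma)\,dy .$$
Both $\omega$ and $\psi'$ are $1$-Lipschitz. The derivative $\psi'$ vanishes on $\Gamma$, and $\omega$ is constant on each gap of $\Gamma$.

The gap $(2^k,3\cdot2^{k-1})$ contributes $4^k/16$ to $\psi$, and the plateau after it has length $2^{k-1}$. For $3\cdot2^{k-1}\le|r|\le3\cdot2^k$, summing geometric series gives $\omega(r)=\min\{|r|-2^k,2^k\}$ and $\psi(r)\ge4^k/12$. Hence, for all $r$,
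$$\omega(r)\ge|r|/3,\qquad\psi(r)\ge\omega(r)^2/12.\tag{15}$$
We measure the progress of a point $x\in\mathbb R^{d+1}$ by
$$\Pi(x)=\sqrt\varepsilon\,x^{(0)}-\frac\beta{24}\sum_{j=1}^d\omega(x^{(j)})^2.\tag{16}$$

**Lemma 17.** *Let $0<\varepsilon\le\beta\Delta/4$. There is a $\beta$-smooth function $f_\varepsilon$ on $\mathbb R^{d+1}$, with $f_\varepsilon(0)-\inf f_\varepsilon\le\Delta$, such that the following hold whenever $\Pi(x)\le3\Delta/4$:*

1. *$\partial_0f_\varepsilon(x)=-\sqrt\varepsilon$;*
2. *$\omega(x^{(j)}-\eta\,\partial_jf_\varepsilon(x))=\omega(x^{(j)})$ for all $j\ge1$ and $\eta\in[0,1/\beta]$;*
3. *$\partial_jf_\varepsilon(x)=0$ if $j\ge1$ and $x^{(j)}\in\Gamma$.*

*Proof.* Let
$$g_0(z)=-\sqrt\varepsilon\,z^{(0)}+\frac\beta2\sum_{j\ge1}\psi(z^{(j)}),\qquad g=\max\{g_0,-\Delta\},$$
and let $f_\varepsilon$ be the Moreau envelope
$$f_\varepsilon(x)=\min_z\Big\{g(z)+\frac\beta2\|x-z\|^2\Big\}.\tag{17}$$
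Then $f_\varepsilon\ge-\Delta$ and $f_\varepsilon(0)\le g(0)=0$.

Since $g_0$ is $(\beta/2)$-smooth, $h=g+\frac\beta2\|\cdot\|^2$ is a maximum of two $(\beta/2)$-strongly convex functions, and so is itself $(\beta/2)$-strongly convex. We have $f_\varepsilon(x)=\frac\beta2\|x\|^2-\Phi(x)$, where $\Phi(x)=h^*(\beta x)$ is convex and $2\beta$-smooth. Write $\delta=\nabla\Phi(x)-\nabla\Phi(x')$. Co-coercivity gives $\|\delta\|^2\le2\beta\langle\delta,x-x'\rangle$, and hence $\|\beta(x-x')-\delta\|\le\beta\|x-x'\|$. Thus $f_\varepsilon$ is $\beta$-smooth. Its gradient is $\beta(x-z)$, where $z$ is the unique minimizer in Eq. (17).

Now let $\Pi(x)\le3\Delta/4$, and let $z$ be the minimizer when $g$ is replaced by $g_0$. It satisfies
$$z^{(0)}=x^{(0)}+\sqrt\varepsilon/\beta,\qquad z^{(j)}+\tfrac12\psi'(z^{(j)})=x^{(j)}\quad(j\ge1).$$
The map $r\mapsto r+\psi'(r)/2$ is strictly increasing and fixes each point of $\Gamma$. So either $z^{(j)}=x^{(j)}\in\Gamma$, or both lie in the same gap. In both cases $\omega$ is constant on the segment between them. By Eq. (15),
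$$g_0(z)\ge-\Pi(x)-\varepsilon/\beta\ge-\Delta .$$
Thus $g(z)=g_0(z)$. As $g\ge g_0$ everywhere, $z$ is also the minimizer in Eq. (17). Claims 1 and 3 follow from $\nabla f_\varepsilon(x)=\beta(x-z)$. Claim 2 follows because $x-\eta\nabla f_\varepsilon(x)$ lies on the segment $[x,z]$. □

Gradient steps therefore never undo what the noise has added to $\omega$. The next lemma is a deterministic consequence of this fact.

**Lemma 18.** *Run SGD on $f_\varepsilon$ with any steps in $[0,1/\beta]$ and any noise vectors. Let $\zeta_t^2=\sum_{j\ge1}(X_t^{(j)})^2$ and*
$$D_k=\sum_{t<k}\Big(\varepsilon\eta_t-\frac{\beta\eta_t^2\zeta_t^2}{216}\Big),\qquad\mathcal E=\frac{\sqrt\varepsilon}\beta\sum_{t<T}|X_t^{(0)}|+\frac1{24\beta}\sum_{t<t'<T}\sum_{j\ge1}|X_t^{(j)}X_{t'}^{(j)}|.\tag{18}$$
*If $\max_{k\le T}D_k\le\Delta/2$ and $\mathcal E\le\Delta/4$, then $Y\ge\varepsilon$.*

*Proof.* We show by induction that $\Pi(x_k)\le D_k+\mathcal E\le3\Delta/4$. Claim 1 of Lemma 17 then concludes. The case $k=0$ is clear, so assume that Lemma 17 applies at $x_0,\dots,x_{k-1}$. Then
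$$x_k^{(0)}=\sum_{t<k}\eta_t(\sqrt\varepsilon-X_t^{(0)}).$$

Fix $j\ge1$ and put $a_t=\eta_t|X_t^{(j)}|$. Split each step into its gradient part, which preserves $\omega(x^{(j)})$, and its noise part, which changes it by at most $a_t$. Let $a_i$ be the largest of $a_0,\dots,a_{k-1}$. Let $S_-$ and $S_+$ be the sums of the earlier and later terms, and $S=S_-+S_+$.

Just before the noise of step $i$ is added, we have $\omega\le S_-$, so the coordinate has modulus at most $3S_-$ by Eq. (15). Just after, $\omega\ge(a_i-3S_-)/3$. Hence $\omega(x_k^{(j)})\ge\max\{0,a_i/3-S\}$, and
$$\omega(x_k^{(j)})^2\ge\frac{a_i^2}9-\frac23a_iS\ge\frac19\sum_{t<k}a_t^2-\sum_{t<t'<k}a_ta_{t'} .$$
The last step uses $\sum_ta_t^2\le a_i^2+a_iS$ and $a_iS\le\sum_{t<t'}a_ta_{t'}$. Summing over $j$ and using $\eta_t\le1/\beta$ gives $\Pi(x_k)\le D_k+\mathcal E$. □

**Lemma 19.** *Let $(\eta_t,\zeta_t)$ be a finite sequence in which $\eta_t\ge0$, at most $n$ of the $\eta_t$ are non-zero, and $\zeta_t\sim\zeta$ is independent of the past and of $\eta_t$ jointly. Let $H,L>0$ and $\lambda=2L/H$. Assume that*
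$$\Lambda(\lambda\beta\eta^2/216)\ge\lambda\varepsilon\eta\tag{19}$$
*for every possible step value $\eta>H/(2n\varepsilon)$. Then $\mathbb P(\max_kD_k>H)\le e^{-L}$.*

*Proof.* Let $\varphi(\eta)=\lambda\varepsilon\eta-\Lambda(\lambda\beta\eta^2/216)$. The process $\exp(\lambda D_k-\sum_{t<k}\varphi(\eta_t))$ is a non-negative martingale started at $1$. We have $\varphi(0)=0$, $\varphi(\eta)\le L/n$ for $\eta\le H/(2n\varepsilon)$, and $\varphi(\eta)\le0$ for larger steps. So $\sum_{t<k}\varphi(\eta_t)\le L$, and $D_k>H$ forces the martingale above $e^L$. Ville's inequality concludes. □

*Lower bound.* Take $f=f_\varepsilon$ and $X_t=\xi_t\zeta_te_{J_t}$, where $\xi_t$ is a uniform sign, $\zeta_t\sim\zeta$, and $J_t$ is uniform on $\{1,\dots,d\}$, all independent. With probability at least $1-T^2/(2d)$ the $J_t$ are distinct, and then $\mathcal E=0$.

We apply Lemma 19 with $H=\Delta/2$, $\lambda=4L/\Delta$ and at most $T$ non-zero steps. To check Eq. (19), let $\Delta/(4T\varepsilon)<\eta\le1/\beta$, and set
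$$n_0=\frac\Delta{4\varepsilon\eta},\qquad n=\lceil n_0\rceil,\qquad q=\frac{2L}n,\qquad w=\frac{1728\,n\varepsilon^2}{\beta\Delta}.$$
Then $1\le\beta\Delta/(4\varepsilon)\le n_0<T$, so $n\le\min\{T,2n_0\}$ and $\beta\Delta/n\le4\varepsilon$. Since $\varepsilon_T(2L)>42\varepsilon$, Eq. (4) forces $\beta\Delta\,v(q)/n>1764\,\varepsilon^2$. Hence $w<v(q)$, and Proposition 2 gives
$$\Lambda\Big(\frac{\lambda\beta\eta^2}{216}\Big)=\Lambda\Big(\frac{L\beta\Delta}{864\,\varepsilon^2n_0^2}\Big)\ge\Lambda\Big(\frac qw\Big)>q\ge\frac L{n_0}=\lambda\varepsilon\eta .$$
Lemmas 18 and 19 now give Eq. (5).

With $L=2\ell$ and $d=4KT^2$, the probability that some run has $Y<\varepsilon$ is at most $K/(K+1)^2+1/8\le3/8$. This proves the left inequality of Eq. (6).

*Upper bound.* Let $\varepsilon>\varepsilon_T(L)$, and take any $n\le T$ for which the maximum in Eq. (4) is less than $\varepsilon$. Set
$$\eta=\frac\Delta{n\varepsilon}\le\frac1\beta,\qquad s=\frac L\varepsilon,\qquad w=\frac{n\varepsilon^2}{\beta\Delta}>v(L/n).$$
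Then $\beta\eta s/n=(L/n)/w$. By Proposition 2, the right-hand side of Eq. (3) is at most $2\varepsilon+\beta\eta w=3\varepsilon$. In particular,
$$\varepsilon>\varepsilon_T(L)\quad\Longrightarrow\quad B(L/\varepsilon)\le3\varepsilon.\tag{20}$$
Taking $L=\ell/6$ and applying Proposition 4 to $A_n\ge Y$ gives $R_{\rm det}(K)\le12\varepsilon$. Together with $R_{\rm det}(K)\le2\beta\Delta$, this completes the proof. ∎

**Proof of Corollary 7.** Write $B=B(s)$ and $y=sB\ge1$. If $B/4>\varepsilon_T(y/4)$, Eq. (20) would give $B\le3B/4$. Hence $\varepsilon_T(y/4)\ge B/4$.

Theorem 6 therefore applies with $L=y/8$ and $\varepsilon=B/170$. For $d$ large enough, every rule has $\mathbb P(Y<\varepsilon)\le e^{-y/16}$. It follows that
$$\frac{\mu_{-s}(Y)}B\ge-\frac1y\ln\Big(1-(1-e^{-y/16})(1-e^{-y/170})\Big).$$
The right-hand side is continuous and positive on $[1,\infty)$, and tends to $1/170$. Its infimum is a positive absolute constant. ∎

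**Proof of Remark 8.** The union bound over runs does not require a common rule. A mini-batch step of size $\eta$ with $m$ samples consists of one gradient part, followed by $m$ noise parts of weight $\eta/m$. The proof of Lemma 18 applies with these weights in place of the $\eta_t$. They are fixed before the samples are drawn, so Lemma 19 applies as well. ∎

**Proof of Corollary 10.** In the first case $v\equiv\sigma^2$, and Eq. (6) gives the result. In the second case, Proposition 3 gives
$$\frac{v(L/n)}n\asymp\frac{\sigma^2}n\max\{1,(n/L)^{2/b-1}\}.\tag{21}$$
For $b\le1$, this expression is at least $\sigma^2/L$ for every $n$, with equality when $b=1$ and $n\ge L$. Apply Eq. (6), with $n=T$ for the upper bound. ∎

**Proof of Theorem 12.** Let $\zeta$ be Pareto$(\sigma,b)$. By stochastic domination, a symmetric noise satisfying Assumption 11 satisfies Assumption 5. Conversely, the instance of Theorem 6 satisfies Assumption 11. For $b>1$, the right-hand side of Eq. (21) decreases with $n$. The minimum in Eq. (4) is thus attained at $n=T$ up to constants, and $\varepsilon_T(4\ell)\asymp\varepsilon_T(\ell/6)\asymp\rho_K$. ∎

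**Proof of Theorem 13.** Write $\mathbb E_t$ for the expectation given $\mathcal F_t$, and $g_t=\nabla f(x_t)$. For $q\in(0,1/2]$, set
$$M=\sigma q^{-1/b},\qquad V=\Big(\frac2{2-b}+\frac1{b-1}\Big)\sigma^2q^{1-2/b},\qquad\eta=\min\Big\{\frac1\beta,\sqrt{\frac\Delta{\beta VT}}\Big\}.\tag{22}$$
Then $\mathbb P(\|X_t\|>M\mid\mathcal F_t)\le q$. Integrating the tail bound gives
$$\mathbb E_t\big[\min\{\|X_t\|^2,M\|X_t\|\}\big]\le V,\qquad\mathbb E_t\big[\|X_t\|\mathbf 1_{\|X_t\|>M}\big]\le\frac b{b-1}Mq.\tag{23}$$

*Upper bound.* Let $a=\beta\Delta/(\sigma^2T)$ and $q=\frac15\min\{1,\ell/T,a^{b/(3b-2)}\}$, and use the constant step $\eta$. Define $\mathbb Q$ by conditioning the law of each $X_t$, given $\mathcal F_t$, on $\|X_t\|\le M$. The chain rule gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le-T\ln(1-q)\le2qT\le0.4\,\ell .$$
Under $\mathbb Q$, centering and Eq. (23) show that the conditional mean of $X_t$ has norm at most $m=2bMq/(b-1)$. Its conditional second moment is at most $2V$.

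By smoothness,
$$f(x_{t+1})\le f(x_t)-\eta\Big(1-\frac{\beta\eta}2\Big)\|g_t\|^2-\eta(1-\beta\eta)\langle g_t,X_t\rangle+\frac{\beta\eta^2}2\|X_t\|^2 .$$
Take expectations under $\mathbb Q$, use $\|g_t\|m\le(\|g_t\|^2+m^2)/2$, and sum over $t$. This gives
$$\mathbb E_{\mathbb Q}[A_T]\le\frac{2\Delta}{\eta T}+2\beta\eta V+m^2\lesssim\sigma^2\big(a+\sqrt a\,q^{\frac12-\frac1b}+q^{2-\frac2b}\big).$$
Since $q\le a^{b/(3b-2)}$, the third term is at most the second. By the choice of $q$, the bound is thus $\lesssim\rho_K+\rho_{\rm clip}$. Proposition 4 concludes.

*Lower bound.* Theorem 12 gives $R_{\rm det}(K)\gtrsim\min\{\beta\Delta,\rho_K\}$, so it suffices to prove the almost sure statement. Let $0<\varepsilon\le\min\{\beta\Delta/4,\rho_{\rm clip}/1250\}$. Take $f=f_\varepsilon$ with $d=T$, and let $p=\beta\Delta/(2T\varepsilon)$. As $\eta_t$ is $\mathcal F_t$-measurable, the law of $X_t$ may depend on it.

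If $\beta\eta_t\le p$, set $X_t=0$. Otherwise $p<1$, and we set
$$X_t=\sqrt\varepsilon\Big(1-\frac{I_t}p\Big)e_0+\xi_tI_tk_t\,e_{t+1}.\tag{24}$$
Here $I_t$ is a fresh Bernoulli$(p)$ variable, $\xi_t$ is a fresh uniform sign, and $k_t$ is the smallest number at least $15\sqrt\varepsilon/p$ with $\eta_tk_t\in\Gamma$. Every interval $[r,3r/2]$ with $r>0$ meets $\Gamma$, so $k_t\le23\sqrt\varepsilon/p$.

This noise is centered, and
$$\mathbb E_t\|X_t\|^b\le\varepsilon^{b/2}+p\,(24\sqrt\varepsilon/p)^b\le\big(625\,\varepsilon\,p^{-(2-2/b)}\big)^{b/2}.\tag{25}$$
Since $p=a\sigma^2/(2\varepsilon)$ and $\varepsilon\le\rho_{\rm clip}/1250$,
$$625\,\varepsilon\,p^{-(2-2/b)}\le1250\,\sigma^2(\varepsilon/\sigma^2)^{3-2/b}a^{-(2-2/b)}\le\sigma^2 .$$
Assumption 11 follows from Markov's inequality.

Suppose that $\Pi(x_t)\le\Delta/2$, so that Lemma 17 applies. A noiseless step increases $\Pi$ by $\varepsilon\eta_t\le\Delta/(2T)$. In a noisy step, coordinate $t+1$ starts from zero, and $\Pi$ changes by at most
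$$I_t\Big(\frac{\varepsilon\eta_t}p-\frac{\beta\eta_t^2k_t^2}{216}\Big)\le I_t\frac{\varepsilon\eta_t}p\Big(1-\frac{225}{216}\cdot\frac{\beta\eta_t}p\Big)\le0 .$$
By induction, $\Pi(x_t)\le t\Delta/(2T)$ for all $t\le T$. Hence $Y\ge\varepsilon$ on every path. ∎

**Proof of Theorem 14.** The lower bound is contained in Theorem 12. For the upper bound, use Eq. (22) with
$$q=\frac{(b-1)^2}{10}\min\{1,\ell/T\},$$
and let $\eta_t=\eta W_t$, where the $W_t$ are fresh uniform variables on $[0,1]$. Put $r_t=\max\{1,\|X_t\|/M\}$ and $Z_t=\mathbb E_t[r_t]$. Since $\mathbb P(r_t>r\mid\mathcal F_t)\le qr^{-b}$ for $r\ge1$,
$$1\le Z_t\le1+\frac q{b-1}\le2,\qquad\mathbb E_t[r_t\ln r_t]\le q\int_1^\infty\frac{1+\ln r}{r^b}\,dr=\frac{qb}{(b-1)^2}.$$

Define $\mathbb Q$ by giving $(X_t,W_t)$, conditionally on $\mathcal F_t$, the density
$$\frac{r_t^2}{Z_t}\,\mathbf 1\{W_t\le1/r_t\}\tag{26}$$
with respect to its law under $\mathbb P$. In other words, the law of $X_t$ is reweighted by $r_t/Z_t$, and $W_t$ is then uniform on $[0,1/r_t]$. Each step contributes at most $2\mathbb E_t[r_t\ln r_t]\le4q/(b-1)^2$ to the divergence. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\le0.4\,\ell$.

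Integrating over $W_t$ first and using Eq. (23),
$$\mathbb E_{\mathbb Q}[W_tG_t\mid\mathcal F_t]=\mathbb E_t\Big[\frac{r_t}{Z_t}\cdot\frac{G_t}{2r_t}\Big]=\frac{g_t}{2Z_t},$$
$$\mathbb E_{\mathbb Q}[W_t^2\|G_t\|^2\mid\mathcal F_t]=\mathbb E_t\Big[\frac{\|G_t\|^2}{3r_tZ_t}\Big]\le\frac{2\|g_t\|^2+2V}{3Z_t}.$$
In particular, the iterates are square-integrable under $\mathbb Q$, by induction. Smoothness and $\beta\eta\le1$ give
$$\mathbb E_{\mathbb Q}[f(x_{t+1})\mid\mathcal F_t]\le f(x_t)-\frac\eta{Z_t}\Big(\frac12-\frac{\beta\eta}3\Big)\|g_t\|^2+\frac{\beta\eta^2V}{3Z_t}\le f(x_t)-\frac\eta{12}\|g_t\|^2+\frac{\beta\eta^2V}3 .$$
Summing over $t$,
$$\mathbb E_{\mathbb Q}[A_T]\le\frac{12\Delta}{\eta T}+4\beta\eta V\le\frac{12\beta\Delta}T+16\sqrt{\frac{\beta\Delta V}T}\lesssim\rho_K .$$
Proposition 4 concludes. ∎

**Proof of Remark 15.** Add the restriction $\varepsilon\le\sigma^2/625$ and take $d=T$.

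For the bound involving $\rho_K$, let $\zeta_t$ be i.i.d. Pareto$(\sigma,b)$, and let $\gamma_t$ be the largest element of $\Gamma\cap[0,\eta_t\zeta_t]$. Set $X_t=\xi_t(\gamma_t/\eta_t)e_{t+1}$, with $X_t=0$ if $\eta_t=0$. This noise is conditionally symmetric and has norm at most $\zeta_t$.

Each coordinate $j\ge1$ lands in $\Gamma$. By claim 3 of Lemma 17, it stays there for any step size as long as $\Pi\le3\Delta/4$. Since $\omega(\gamma_t)=\omega(\eta_t\zeta_t)\ge\eta_t\zeta_t/3$, induction gives $\Pi(x_k)\le D_k$ on the event $\max_kD_k\le\Delta/2$. Eq. (19) was checked for $\eta\le1/\beta$ in the proof of Theorem 6. For $\eta>1/\beta$, it follows from $\Lambda(u)\ge\sigma^2u$ and $\varepsilon\le\sigma^2/216$. The rest of that proof is unchanged.

For the bound involving $\rho_{\rm clip}$, replace $p$ by $\min\{p,1\}$ in the proof of Theorem 13. The coordinates $j\ge1$ again stay in $\Gamma$, and the bound of Eq. (25) is at most $\sigma^b$ when $p=1$. ∎

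**Proof of Theorem 16.** Choose $c_1,c_2>0$ such that $\mathbb P(|\tau|>r)\ge c_1r^{-b}$ for $r\ge1$ and $\mathbb P(|\tau|>r)\le c_2r^{-b}$ for $r>0$. By Markov's inequality,
$$\mathbb P(\|X_t\|>r)\le\sum_{j=0}^d\mathbb E\min\{1,(X_t^{(j)}/r)^2\}\le\frac{4c_2}{2-b}\Big(\frac\sigma r\Big)^b,$$
which gives Assumption 11.

We use $f=f_\varepsilon$ with $\varepsilon\le\beta\Delta/4$, and first establish two estimates.

*The error term.* Over any fixed number $N$ of samples, the term $\mathcal E$ of Eq. (18) satisfies
$$\mathbb E[\mathcal E]\le\frac{\sqrt\varepsilon N\sigma\,\mathbb E|\tau|}{\beta\,d^{1/b}}+\frac{N^2\sigma^2(\mathbb E|\tau|)^2}{48\beta\,d^{2/b-1}}\xrightarrow[d\to\infty]{}0.\tag{27}$$

*The drift.* Let $\Lambda$ correspond to $\zeta_t^2=\sum_{j\ge1}(X_t^{(j)})^2$, and let $\sigma_1=(c_1/2)^{1/b}\sigma$. For $0<u\le d^{2/b}/\sigma^2$,
$$\Lambda(u)\ge d\big(1-\mathbb E[e^{-u(X_t^{(1)})^2}]\big)\ge\frac d2\,\mathbb P(|X_t^{(1)}|>u^{-1/2})\ge(\sigma_1^2u)^{b/2}.$$
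For fixed $H,L$ and large $d$, this covers all the arguments of $\Lambda$ in Eq. (19). Since $b>1$, the inequality $(\sigma_1^2\lambda\beta\eta^2/216)^{b/2}\ge\lambda\varepsilon\eta$ need only be checked at $\eta=H/(2n\varepsilon)$. Lemma 19 therefore applies as soon as
$$H\ge\frac{432\,\varepsilon^2\,n^{2-2/b}L^{2/b-1}}{\beta\sigma_1^2}.\tag{28}$$

*Statement 1.* Take $H=\Delta/2$, $n=T$, $L=2\ell$ and $\varepsilon=c\min\{\beta\Delta,\rho_K\}$. For $c$ small and $\ell\le T$, either Eq. (28) holds or $\varepsilon\le\beta\Delta/(2T)$. In the latter case $\max_kD_k\le\Delta/2$ on every path. In both cases, the probability that some run has $\max_kD_k>\Delta/2$ is at most $Ke^{-2\ell}\le1/4$. By Eq. (27), for large $d$, the probability that some run has $\mathcal E>\Delta/4$ is at most $1/8$. Lemma 18 concludes.

*Statement 2.* Let $\varepsilon$ be the right-hand side of Eq. (14). The term $\mathcal E$ computed over all $N$ samples dominates that of every run. For large $d$, it exceeds $\Delta/4$ with probability at most $1/8$.

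If $\varepsilon\le\beta\Delta/(2N)$, every run has $\max_kD_k\le\Delta/2$, and Lemma 18 concludes. Otherwise, provided $c\le1/4$,
$$\varepsilon\le2c\,\sigma\sqrt{\beta\Delta}\,N^{-(b-1)/b}.$$

Number the steps of each run from $1$, and call steps $2^j,\dots,2^{j+1}-1$ its block $j$, for $0\le j\le J=\lfloor\log_2N\rfloor$. At most $N/2^j<2^{J-j+1}$ runs enter block $j$. Let $L_j=2(J-j)+4$, and let $H_j$ be the right-hand side of Eq. (28) for $n=2^j$ and $L=L_j$.

Fix $j$ and $i$. In the sequence of all $N$ steps, set to zero every step size outside block $j$ of the $i$-th run to enter that block. Whether a step is kept is known before its noise is drawn, and at most $2^j$ steps are kept. By Lemma 19, the partial sums of $D$ over this block exceed $H_j$ with probability at most $e^{-L_j}$. A union bound over $i$ and $j$ gives a total probability of at most
$$\sum_{k\ge0}2^{k+1}e^{-2k-4}<\frac18 .$$

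Outside this event, every run satisfies
$$\max_kD_k\le\sum_{j\le J}H_j\le\frac{432\,\varepsilon^2N^{2-2/b}}{\beta\sigma_1^2}\sum_{k\ge0}2^{-k(2-2/b)}(2k+4)^{2/b-1}.$$
The series converges because $b>1$, so the right-hand side is at most $\Delta/2$ when $c$ is small enough. With probability at least $3/4$, Lemma 18 then applies to all runs at once. ∎
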